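# How Many Anchors Does a Score Network Need? Sharp Thresholds on Manifolds of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** At small noise, the score of a manifold-supported distribution is governed by the nearest-point projection. Known network constructions find this projection from a set of anchors that is exponentially large in the intrinsic dimension $d$. We determine when an exponential cost is necessary. For a chart of distortion $\sqrt{1+\omega^2}$, the projection and the small-noise score are computed by networks of size $\exp(O(d\,e^{-\pi y_\star/\omega}))$, up to polynomial factors, where $y_\star\tanh y_\star=1$. The constant $\pi y_\star$ is optimal, even for the uniform density. The size is therefore polynomial in both dimensions up to $\omega=\pi y_\star/\log d$ and stretched-exponential beyond. For closed manifolds in the unit ball there is a second threshold, at reach $1/\sqrt2$. Above it, boundedly many anchors suffice in every dimension; below it, projection can require size $2^{\Omega(d)}$. The lower bounds are unconditional for networks that may call the chart as a gate. For efficiently computable charts they hold, with a weaker constant in place of $\pi y_\star$, if exponentially hard injective one-way functions exist.

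## 1 Introduction

Score-based generative models (SGMs) learn to remove Gaussian noise from data [HJA20, S+21]. If the data lie on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ and the noise is small, the optimal denoiser is, to first order, the nearest-point projection $\Pi_{\mathcal M}$. An accurate score network must therefore compute this map.

Fu, Suzuki, Lee and Nitanda [FSLN26] compute it by running Gauss–Newton iterations from a grid of anchors in each chart. This avoids a cost exponential in $D$, but leaves two costs exponential in $d$. The first is the cost of *describing* a chart. It is unavoidable for general smooth charts, and disappears when the chart is a small generator network. The second is the cost of *searching* the chart, and the grid pays it however simple the generator is.

We ask whether the second cost is real. If a small network generates a well-behaved manifold, can a small network project onto it? We answer this in terms of the distortion of a chart and in terms of the reach of a closed manifold.

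**Table 1.** The cost of searching a manifold. Polynomial factors are omitted, $\Lambda$ bounds the curvature, and $d_\omega=d\,e^{-\pi y_\star/\omega}$.

| Paper | Geometric assumption | Upper bound | Lower bound |
|---|---|---|---|
| [FSLN26] | smooth chart | $(C\sqrt d\,\Lambda)^d$ anchors | none |
| This paper | chart of distortion $\sqrt{1+\omega^2}$ | $\exp(Cd_\omega)$ | $\exp(c\,\omega^{11}d_\omega)$ |
| This paper | closed, reach/radius $>1/\sqrt2$ | $O(1)$ anchors | – |
| This paper | closed, reach/radius $<1/\sqrt2$ | – | $2^{\Omega(d)}$ |

**Comparison with prior manifold analyses.** Score approximation on nonlinear supports is developed in [TY24, ARD24, Z+26, FSLN26, M+26]. The dependence on $D$ has been reduced to logarithms in [ARD24]. These constructions all cover the support by small pieces, so their size is exponential in $d$. The work [SHH26] shows that a coarse score can recover the manifold before it recovers the density. We prove a counterpart of that separation for network size.

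**Comparison with computational lower bounds.** Denoising can be hard when sampling is easy [MV25], and [A26] separates learning a distribution from learning its score. Inverting a general generator is NP-hard [LJDD19], while random expansive generators can be inverted [HV18]. To our knowledge, no earlier work locates a geometric threshold between the easy and hard cases.

### 1.1 Our contributions

(i) *A sharp law for charts.* The effective dimension of the search is $d_\omega$ (Theorem 3.1). The upper bound comes from a new descent method whose cost is only polylogarithmic in the curvature.

(ii) *A sharp reach threshold.* Projection onto closed manifolds passes from polynomial to exponential size at reach $1/\sqrt2$ (Theorem 3.3).

(iii) *Consequences for scores.* The law for charts also governs $L^2$ score approximation at small noise, already for the uniform density (Theorem 4.1). At larger noise the score can be far harder (Theorem 4.2). Below the threshold, score matching learns the projection onto an efficiently computable chart from polynomially many samples (Corollary 5.1).

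**Technical overview.** Gradient descent from a point $v$ can stall because the Jacobian at $v$ has turned away from the chord to the target. We *borrow* the Jacobian from a random point near $v$. The tangent of a nearly isometric curve turns by at most about $\omega/y_\star$ per unit of logarithmic scale. A right angle therefore needs a scale ratio of $e^{\pi y_\star/(2\omega)}$. A Gaussian sample moves far enough along the unknown direction with probability $e^{-O(d_\omega)}$, up to a factor $\omega^2$.

For the lower bound, we attach an extremal logarithmic spiral to each word of a spherical code and permute the tips. Fine wrinkles then move almost all of the volume to the tips, where the score reveals the inverse permutation.

Several ingredients are classical. The bounded mean oscillation of Jacobians and the role of the spiral are due to John [J61]. Slow rotations in many coordinates appear in Matoušková [M02]; see also [K03]. The wrinkles are Nash's [N54], and the use of nearby gradients recalls gradient sampling [BLO05].

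## 2 Background

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $B$ for the unit ball of $\mathbb R^d$, $d\ge2$. Constants $C,c>0$ are universal and may change from line to line. Let $y_\star=1.1996\ldots$ solve $y\tanh y=1$. For $0<\omega\le1$ put
$$L=\sqrt{1+\omega^2},\qquad d_\omega=d\exp(-\pi y_\star/\omega).$$

**Definition 2.1 (Network with chart gates).** A *network* is an acyclic graph whose nodes apply either the ReLU function or a given chart $G$ to affine combinations of the inputs and earlier nodes. Its outputs are also such affine combinations. The chart is extended radially to a Lipschitz map outside its domain. The network has *size at most $S$* if it has at most $S$ nodes and nonzero weights, and all weights are at most $2^S$ in modulus. It is *ordinary* if it has no chart gates.

The weights may depend arbitrarily on $G$. Thus size does not charge for describing the chart, and any precomputed anchors are allowed.

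### 2.2 Score-based generative models

The variance-preserving process has marginals $m_tX+\sigma_tZ$, where $Z$ is standard Gaussian. Put $\sigma=\sigma_t/m_t$ and $Y=X+\sigma Z$. By Tweedie's formula, the scaled score is
$$s_\sigma(y):=\sigma_t\nabla\log p_t(m_ty)=\frac{\mathbb E[X\mid Y=y]-y}{\sigma}.$$
The excess denoising loss of $f$ is $\operatorname{err}_\sigma(f)=\mathbb E|f(Y)-s_\sigma(Y)|^2$.

### 2.3 Manifold hypothesis

Throughout, $\Lambda\ge2$.

**Assumption 1 (Chart).** The map $G:10B\to\mathbb R^D$ is $C^2$, with $G(0)=0$ and $\|\mathrm D^2G\|\le\Lambda$, and
$$|u-v|\le|G(u)-G(v)|\le L|u-v|.\tag{1}$$
We set $\mathcal M=G(10B)$ and $\mathcal T=\{x:\operatorname{dist}(x,G(B))\le(10^3d\Lambda)^{-1}\}$.

**Assumption 2 (Density).** $X=G(U)$, where $U$ has a density $q$ on $B$ and $\log q$ is $\Lambda$-Lipschitz.

The uniform law on $G(B)$ satisfies Assumption 2 with $d\Lambda$ in place of $\Lambda$.

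**Assumption 3 (Closed manifold).** $\mathcal M$ is a closed embedded $d$-manifold in the unit ball of $\mathbb R^D$. It is the image of a $C^2$ immersion $G:\mathbb S^d\to\mathbb R^D$ whose singular values lie in $[\Lambda^{-1},\Lambda]$ and whose second derivatives are at most $\Lambda$.

## 3 Projection Networks on Smooth Manifolds

### 3.1 Charts: the effective dimension

**Theorem 3.1.** Let $0<\omega\le1$.

(a) Under Assumption 1, for each $\varepsilon\in(0,1/2)$, a network of size
$$\exp(Cd_\omega)\,\bigl(D\log(\Lambda/\varepsilon)\bigr)^C$$
computes $\Pi_{\mathcal M}$ and $G^{-1}\circ\Pi_{\mathcal M}$ to within $\varepsilon$, uniformly on $\mathcal T$.

(b) Suppose $m:=\lfloor c\,\omega^{11}d_\omega\rfloor\ge C\log d$. There is a $C^\infty$ chart satisfying Assumption 1, with $D\le3d$ and $\Lambda\le d^C$, for which every network computing $\Pi_{\mathcal M}$ to within $d^{-C}$ on $\mathcal T$ has size at least $2^{cm}$.

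(c) Suppose a randomized algorithm knows $G$ only through evaluations of $G$ and its derivatives. If, for every chart and every $u\in B$, it recovers $u$ from $G(u)$ to within $1/2$ with probability at least $1/2$, then it makes at least $\frac14\exp(c\,d_\omega)-1$ evaluations.

The proof of (a) gives an algorithm of the kind in (c). The exponent $d_\omega$ is thus exact up to a universal factor for the query problem. Parts (a) and (b) give the threshold for networks.

**Corollary 3.2.** Fix $\lambda>0$ and let $\omega=\lambda/\log d$. Let $D$, $\Lambda$ and $1/\varepsilon$ be bounded by sufficiently large fixed powers of $d$. The worst-case size of a projection network is
$$d^{O(1)}\quad\text{if }\lambda\le\pi y_\star,\qquad\qquad\exp\bigl(d^{\,1-\pi y_\star/\lambda+o(1)}\bigr)\quad\text{if }\lambda>\pi y_\star.$$

### 3.2 Closed manifolds: the reach threshold

**Theorem 3.3.** Let $0<\tau<1$.

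(a) Under Assumption 3, suppose $\operatorname{reach}(\mathcal M)\ge(1+\tau)/\sqrt2$. There are at most $1+2/\tau$ anchors such that, whenever $\operatorname{dist}(x,\mathcal M)\le c\tau\Lambda^{-7}$, gradient descent from the nearest anchor converges to $\Pi_{\mathcal M}(x)$. A network of size $(D\Lambda\tau^{-1}\log(1/\varepsilon))^C$ computes $\Pi_{\mathcal M}$ to within $\varepsilon\in(0,1/2)$ on this tube.

(b) For all large $d$, some smooth manifold satisfies Assumption 3 with $\Lambda\le C$, $D\le Cd^2$ and reach at least $(1-\tau)/\sqrt2$, and has the following property. Every network computing $\Pi_{\mathcal M}$ to within $d^{-8}$ on the tube of radius $d^{-4}$ has size at least $2^{c_\tau d}$.

## 4 Score Approximation on Smooth Manifolds

### 4.1 Small noise

A uniform lower bound need not imply an $L^2$ lower bound, since the hard points may carry no mass. The next theorem shows that they can carry almost all of the Riemannian volume.

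**Theorem 4.1.**

(a) Under Assumptions 1 and 2, for $\sigma\le(D\Lambda)^{-C}$, some network $f$ of size $\exp(Cd_\omega)(D\log(1/\sigma))^C$ satisfies
$$\operatorname{err}_\sigma(f)\le CD^3\Lambda^2\sigma^{1/5}.$$

(b) The chart in Theorem 3.1(b) can be chosen so that the following holds for $X$ uniform on $G(B)$. For every $\sigma\in[2^{-cm},d^{-C}]$, every network with $\operatorname{err}_\sigma(f)\le10^{-6}$ has size at least $2^{cm}$.

### 4.2 Larger noise

Part (a) cannot be extended to all noise levels.

**Theorem 4.2.** Suppose $m':=\lfloor c\,\omega^2d/\log d\rfloor\ge C\log d$. There is a $C^\infty$ chart satisfying Assumption 1, with $D\le3d$ and $\Lambda\le d^C$, such that for $X$ uniform on $G(B)$ and $\sigma=d^{-3}$, every network with $\operatorname{err}_\sigma(f)\le10^{-6}$ has size at least $2^{cm'}$.

At $\omega=1/\log d$, for example, the projection has polynomial size, while the score of the uniform law can require size $\exp(cd/\log^3d)$.

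### 4.3 Efficiently computable charts

Call a family of charts *efficient* if Boolean circuits of size $\operatorname{poly}(D/\varepsilon)$ evaluate them to accuracy $\varepsilon$. For such charts, the upper bounds above hold for ordinary networks, with $\log(1/\varepsilon)$, $\log\Lambda$ and $\log(1/\sigma)$ replaced by $1/\varepsilon$, $\Lambda$ and $1/\sigma$. The polynomial exponents then depend on the family.

**Theorem 4.3.** Suppose there are $\gamma>0$ and injective maps $\{0,1\}^j\to\{0,1\}^{2j}$, computed by polynomial-size circuits, which circuits of size $2^{\gamma j}$ invert on at most a $2^{-\gamma j}$ fraction of inputs for all large $j$. Then Theorems 3.1(b), 3.3(b), 4.1(b) and 4.2 hold with efficient charts and ordinary networks, with $m$ replaced by $\lfloor d\,e^{-C/\omega}\rfloor$. The constants may depend on these maps.

## 5 Score Estimation on Smooth Manifolds

**Corollary 5.1.** Let $G$ be efficient, let Assumptions 1 and 2 hold, and let $\sigma\le(D\Lambda)^{-C}$. Put $S=\exp(Cd_\omega)\,\sigma^{-C}$, where $C$ may depend on the family. Given $n\ge2$ samples, let $\hat f$ minimize
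$$\frac1n\sum_{i=1}^n\mathbb E_Z|f(X_i+\sigma Z)+Z|^2$$
over ordinary networks of size $S$, with inputs clipped to $[-3,3]^D$ and outputs clipped to $[-\sigma^{-1/10},\sigma^{-1/10}]^D$. Then
$$\mathbb E\bigl|Y+\sigma\hat f(Y)-\Pi_{\mathcal M}(Y)\bigr|^2\le\sigma^2\Bigl(CD^3\Lambda^2\sigma^{1/5}+S^C\sqrt{\log n/n}\Bigr).$$

Take $\omega\le\pi y_\star/\log d$ and $\sigma$ a small inverse polynomial. Then polynomially many samples give the projection to an accuracy well below the noise level, whatever the log-Lipschitz density.

## 6 Conclusion

The cost of searching a chart is governed by the effective dimension $d\,e^{-\pi y_\star/\omega}$. For closed manifolds, it changes from polynomial to exponential when the ratio of reach to radius crosses $1/\sqrt2$.

The lower bounds concern accurate projections and scores, and do not exclude samplers that avoid computing them. The reach threshold is proved for the projection only, and Corollary 5.1 does not address optimization. We do not know whether efficient charts attain the constant $\pi y_\star$. We also do not know whether a small constant distortion suffices on average when the latent variable is Gaussian.

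## A Appendix Roadmap and Conventions

| Appendix | Results proved |
|---|---|
| B | Theorem 3.1(a) |
| C | Theorem 4.1(a), Corollary 5.1 |
| D | Theorems 3.1(b,c), 4.1(b), 4.2 |
| E | Theorem 3.3 |
| F | Theorem 4.3 |

We fix a small universal constant $\omega_0$, and write $\langle f\rangle_I$ for the mean of $f$ over an interval $I$. The constant $y_\star$ enters through
$$\max_{a,b>0}\frac{ab}{(a+b)^2}\log^2\frac ba=\max_y\frac{y^2}{\cosh^2y}=y_\star^2-1,\tag{2}$$
where $b/a=e^{2y}$. The maximum is attained at $y=y_\star$.

## B Projection by Borrowed Jacobians

### B.1 Rotation of a nearly isometric curve

**Lemma B.1.** There are a probability density $\phi$ on $[-1,1]$ and a constant $C_1$ with the following property. Let $\omega\le\omega_0$ and $s_0=C_1e^{-\pi y_\star/(2\omega)}$. Every $C^1$ curve $\gamma:[-1,1]\to\mathbb R^D$ satisfying (1) obeys
$$\int\langle\gamma'(s_0t),\gamma(1)-\gamma(0)\rangle\,\phi(t)\,dt\ge20\omega.$$

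*Proof.* *Step 1: mean oscillation.* Put $f=\gamma'$. On every interval $I\subset[-1,1]$,
$$\bigl\langle|f-\langle f\rangle_I|^2\bigr\rangle_I=\langle|f|^2\rangle_I-|\langle f\rangle_I|^2\le L^2-1=\omega^2.\tag{3}$$

*Step 2: the kernel.* The variance of $\log|t|$ on $[-a,b]$ is $1+ab(a+b)^{-2}\log^2(b/a)$. By (2), it equals $y_\star^2$ on $I=[-e^{-2y_\star},1]$. Let $\psi$ be the even part of
$$|I|^{-1}\bigl(\log|t|-\langle\log|\cdot|\rangle_I\bigr)\mathbf 1_I(t).$$
Then $\int_0^1\psi=0$ and $\int\psi(t)\log|t|\,dt=y_\star^2$. On $(0,1]$, $\psi$ is first negative and then positive. Hence
$$\phi(t)=-\frac1{y_\star^2\,t}\int_0^t\psi$$
is even, nonnegative, square integrable and supported in $[-1,1]$. Integration by parts gives $\int\phi=1$.

*Step 3: the turning speed.* For $0<s\le1$ define $F(s)=\int f(st)\phi(t)\,dt$. Move $s$ into the kernel by a change of variables and differentiate. This gives
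$$sF'(s)=-\int f(st)\,(t\phi)'(t)\,dt=y_\star^{-2}\int f(st)\psi(t)\,dt.$$
Cauchy–Schwarz and (3), applied on $sI$ and $-sI$, yield
$$|sF'(s)|\le\omega/y_\star.$$
By (3) again, $F(s)$ is within $C\omega$ of $\langle f\rangle_{[-s,s]}$, and the latter is within $\omega$ of $\langle f\rangle_{[0,s]}$. Therefore $|F(s)|\ge1-C\omega$ and $|F(1)-(\gamma(1)-\gamma(0))|\le C\omega$.

Choose $s_0$ so that $(\omega/y_\star)\log(1/s_0)=\pi/2-K\omega$. The angle between $F(s_0)$ and $F(1)$ is at most
$$\int_{s_0}^1\frac{|F'|}{|F|}\,ds\le\frac{\pi/2-K\omega}{1-C\omega}.$$
Thus $\langle F(s_0),\gamma(1)-\gamma(0)\rangle\ge(K/2-C)\omega$. Take $K$ large and then $\omega_0$ small. ∎

### B.2 One round of descent

**Lemma B.2.** Let $\omega\le\omega_0$, $|u|\le1.1$, $0<R=|u-v|\le2$ and $|x-G(u)|\le\omega^2R$. Put $r=|x-G(v)|$, draw $h\sim N(0,r^2I_d/d)$, and set
$$v'=v+4\omega\,\mathrm DG(v+h)^\top(x-G(v)).$$
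With probability at least $4\omega^2e^{-Cd_\omega}$, the point $v'$ is defined and $|x-G(v')|\le(1-\omega^2)r$.

*Proof.* Let $e=(u-v)/R$ and $w=(x-G(v))/r$. Note that $1-\omega^2\le r/R\le1+2\omega^2$.

*Step 1: nearby lines point at the target.* For $|h|\le2R$, let $\gamma_h(t)=G(v+h+tRe)/R$ and $c_h=\gamma_h(1)-\gamma_h(0)$. Consider the image of the parallelogram with vertices $v,u,u+h,v+h$. Its squared sides minus its squared diagonals sum to $R^2|c_h-c_0|^2$. By (1),
$$R^2|c_h-c_0|^2\le\omega^2(2R^2+2|h|^2).$$
Since $|c_0-w|\le C\omega^2$, we get $|c_h-w|\le4\omega$. Lemma B.1 then gives
$$\int\langle\mathrm DG(v+h+s_0tRe)e,w\rangle\,\phi(t)\,dt\ge12\omega.\tag{4}$$

*Step 2: change of measure.* Let
$$A=\{p:|p|\le3R,\ \langle\mathrm DG(v+p)e,w\rangle\ge4\omega\}.$$
The inner product in (4) is at most $2$. So for each $|h|\le2R$, the point $h+s_0tRe$ lies in $A$ with $\phi$-probability at least $4\omega$. Also $\mathbb P(|h|\le2R)\ge1/2$. Hence $\mathbb P(h+s_0tRe\in A)\ge2\omega$ for some fixed $t\in[-1,1]$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives
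$$\mathbb P(h\in A)\ge4\omega^2\exp(-d\,s_0^2R^2/r^2)\ge4\omega^2e^{-Cd_\omega}.$$

*Step 3: progress.* If $h\in A$, then
$$|u-v'|^2\le R^2-32\omega^2rR+16\omega^2L^2r^2\le(1-15\omega^2)R^2.$$
Consequently $|x-G(v')|\le L|u-v'|+\omega^2R\le(1-6\omega^2)R\le(1-\omega^2)r$. ∎

### B.3 Network assembly

**Lemma B.3.** Let $F$ be a $C$-Lipschitz map, with at most $D$ outputs, on the $\varepsilon$-neighborhood of a set $\mathcal T\subset[-3,3]^D$. Let $b\ge C\log(D/\varepsilon)$. Suppose a randomized algorithm, using evaluations of $G$ accurate to $2^{-b}$, computes $F$ to within $\varepsilon$ at each $b$-bit point of this neighborhood, in time $T$ and with probability at least $3/4$. Then a network of size $(TDb)^C$ computes $F$ to within $CD\varepsilon$ on $\mathcal T$.

*Proof.* Take coordinatewise medians of $CDb$ runs. By a union bound, one choice of random bits works for all $b$-bit inputs. Boolean gates are computed exactly by ReLU nodes.

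Binary digits are extracted by repeated doubling and steep ramps. This is exact unless the number is within one ramp width of the rounding grid. Correct runs feed at most $2^{\operatorname{poly}(TDb)}$ different points to the chart gates. A shift of the grid and a ramp width $2^{-\operatorname{poly}(TDb)}$ therefore avoid all their outputs.

For the real input, run $2D+1$ copies with different diagonal shifts of the grid. Each input coordinate spoils at most one copy. The coordinatewise median is then accurate, as in [LSYZ21]. ∎

*Proof of Theorem 3.1(a).* We may assume $\omega^2\ge1/d$, since $d_\omega\le1$ when $\omega^2=1/d$. Let $x$ lie in the tube of twice the radius of $\mathcal T$. Let $G(u)$ be a nearest point to $x$, and put $\nu=|x-G(u)|$.

Start at $v=0$, and perform rounds while $r=|x-G(v)|>1/(20\Lambda)$. During this phase $1/(40\Lambda)\le R=|u-v|\le2$, so $\nu\le\omega^2R/10$. Each round draws several candidates, discards those involving points outside $10B$, and keeps the point with the smallest residual.

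- If $\omega\le\omega_0$, draw the candidates of Lemma B.2.
- If $\omega>\omega_0$, draw them uniformly from the ball of radius $2r$ around $v$. With probability at least $C^{-d}\ge e^{-C'd_\omega}$, a candidate is within $R/10$ of $u$ and halves the residual.

So $Cd\log\Lambda$ rounds, each with $e^{Cd_\omega}(d\log(2\Lambda))^C$ candidates, end this phase with probability at least $0.9$.

At that point $|v-u|\le1/(10\Lambda)$. On the ball of this radius around $u$, the Hessian of $\frac12|x-G(\cdot)|^2$ lies between $\frac45I$ and $\frac{11}5I$. Thus $u$ is unique and $C$-Lipschitz in $x$, and gradient descent with step $1/3$ converges to it at a fixed linear rate.

All comparisons above have margin at least $(D\Lambda)^{-C}$. Hence $C\log(D\Lambda/\varepsilon)$ bits suffice, with Jacobians replaced by finite differences. Apply Lemma B.3 at accuracy $\varepsilon/(D\Lambda)^C$. ∎

## C Score Approximation in the Small-Noise Regime

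Outside the tube, $\Pi_{\mathcal M}$ denotes any measurable choice of nearest point.

**Lemma C.1.** Under Assumptions 1 and 2, for $\sigma\le(D\Lambda)^{-C}$,
$$\mathbb E\bigl|s_\sigma(Y)-\sigma^{-1}(\Pi_{\mathcal M}(Y)-Y)\bigr|^2\le CD^3\Lambda^2\sigma^{1/5}.$$

*Proof.* Put $K=\sigma^{-1/10}$, $\hat U=G^{-1}\Pi_{\mathcal M}(Y)$ and $H=U-\hat U$. We always have $|H|\le|X-\Pi_{\mathcal M}(Y)|\le2\sigma|Z|$.

Rescaling the ball shows that $\mathbb P(|U|\le1-t)\ge(1-t)^de^{-\Lambda t}$. The event
$$\mathcal E=\{|Z|\le K,\ |U|\le1-4\sigma K\}$$
therefore fails with probability at most $3D^2K^{-4}+4(d+\Lambda)\sigma K$.

On $\mathcal E$, both $\hat U\pm H$ lie in $B$, and $Y-G(\hat U)$ is normal to $\mathcal M$. So
$$|Y-G(\hat U\pm H)|^2=|Y-G(\hat U)|^2+|\mathrm DG(\hat U)H|^2+O(\Lambda\sigma^3K^3).$$
The posterior densities $\pi_Y$ at these two points thus have ratio $1+O(\Lambda\sigma K^3)$. The mean total variation distance between $\pi_Y$ and its reflection about $\hat U$ is
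$$\mathbb E\Bigl(1-\frac{\pi_Y(\hat U-H)}{\pi_Y(\hat U+H)}\Bigr)_+\le\delta:=C(D^2K^{-4}+D\Lambda\sigma K^3).$$

The vector $V=\mathrm DG(\hat U)H\,\mathbf 1\{|H|\le2\sigma K\}$ is odd under this reflection. Hence $\mathbb E|\mathbb E[V\mid Y]|^2\le C\sigma^2K^2\delta$. Finally,
$$\mathbb E|X-\Pi_{\mathcal M}(Y)-V|^2\le C\Lambda^2\sigma^4K^4+C\sigma^2D^2K^{-2}.$$
Add these two bounds and divide by $\sigma^2$. ∎

*Proof of Theorem 4.1(a).* Take the network $\hat\Pi$ of Theorem 3.1(a) with $\varepsilon=\sigma^2$, and clip $(\hat\Pi(y)-y)/\sigma$ to $[-K,K]^D$. If $|Z|\le K$, then $Y\in\mathcal T$ and the output is within $\sigma$ of $(\Pi_{\mathcal M}(Y)-Y)/\sigma$. The remaining event contributes at most $CD^3K^{-2}$ to the squared error. Now apply Lemma C.1. ∎

*Proof of Corollary 5.1.* Replace the evaluations of $G$ in Lemma B.3 by circuits. The preceding network then belongs to the class. The loss is bounded by $CDK^2$. Enumerating graphs and rounding weights gives a uniform $1/n$-net of the losses, of log-cardinality at most $S^C\log n$. Hoeffding's inequality and a union bound show that the expected excess risk over the best network in the class is at most $S^C\sqrt{\log n/n}$. Conclude with Lemma C.1. ∎

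## D Lower Bounds for Charts

We may assume $\omega\le\omega_0$, since larger values affect only the constants.

### D.1 The extremal spiral

Fix a smooth convex $\Psi$ that vanishes on $(-\infty,0]$ and equals $s-1$ on $[2,\infty)$. For small $\alpha>0$ and $\rho\in(0,1]$, put
$$t_0=\tfrac\rho2e^{-2-\pi/(2\alpha)},\qquad\theta(t)=\alpha\Bigl[\Psi\bigl(\log\tfrac t{t_0}\bigr)-\Psi\bigl(\log\tfrac t{t_0}-\tfrac\pi{2\alpha}\bigr)\Bigr].$$
Then $0\le t\theta'\le\alpha$ and $|t^2\theta''|\le C\alpha$. The planar curve $\gamma(t)=te^{i\theta(|t|)}$ equals $t$ for $|t|\le t_0$ and $it$ for $|t|\ge\rho/2$. It satisfies
$$1-(y_\star^2-1)\alpha^2\le\frac{|\gamma(s)-\gamma(t)|^2}{|s-t|^2}\le1+\alpha^2.\tag{5}$$
The upper bound follows from $|\gamma'|^2\le1+\alpha^2$. If $s$ and $t$ have the same sign, the ratio is at least $1$, because $|\gamma(t)|=|t|$. For $a,b>0$,
$$|\gamma(b)-\gamma(-a)|^2=(a+b)^2-2ab\bigl(1-\cos(\theta(b)-\theta(a))\bigr)\ge(a+b)^2-ab\,\alpha^2\log^2\tfrac ba,$$
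and (2) applies.

In this appendix we take $\alpha=\omega(1-\omega)/y_\star$. The two bounds in (5) then have ratio at most $L^2-\frac32\omega^3$, and $t_0^2\asymp\rho^2e^{-\pi y_\star/\omega}$.

*Proof of Theorem 3.1(c).* Let $\rho=1$, and let $e$ be a uniformly random unit vector. For $u=te+u_\perp$ with $u_\perp\perp e$, set
$$G_e(u)=\lambda\bigl(u_\perp+\operatorname{Re}\gamma(t)\,e,\ \operatorname{Im}\gamma(t)\bigr),$$
where $\lambda^{-2}$ is the lower bound in (5). This chart satisfies (1), and the input $G_e(e)=(0,\lambda)$ does not depend on $e$.

A query $u\in10B$ is answered as for the flat chart $\lambda(u,0)$ unless $|\langle u,e\rangle|\ge t_0$. For fixed $u$, this has probability at most $2e^{-dt_0^2/200}$. A successful output must satisfy the same inequality. Run the algorithm against the flat chart, and take a union bound over its queries and its output. ∎

### D.2 Many spirals

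Let $k=\lceil500/t_0^2\rceil$ and $\eta\in(0,1)$. A *code* is a family of unit vectors $e_a$, $a\in\{0,1\}^m$, with two properties:

- distinct vectors satisfy $|\langle e_a,e_{a'}\rangle|\le t_0$;
- any $k$ or fewer have Gram matrix within $\eta$ of the identity in operator norm.

Random unit vectors form a code with positive probability in any dimension at least $Ckm/\eta^2$, by concentration and a union bound [BDDW08].

For a permutation $g$ of $\{0,1\}^m$ and $|u|\le10$, put $t_a=\langle u,e_a\rangle$ and
$$\Gamma(u)=\Bigl(u+\sum_a(\operatorname{Re}\gamma(t_a)-t_a)\,e_a,\ \ \sum_a\operatorname{Im}\gamma(t_a)\,e_{g(a)}\Bigr).$$
Call $a$ *active* if $|t_a|>t_0$. Only active indices contribute. If $j\le k$ indices are active, then $jt_0^2\le200$. So at most $0.4k$ indices are active at any point.

Let $E$ and $E'$ have columns $e_a$ and $e_{g(a)}$, for $a$ in a set of at most $k$ indices. Let $\xi$ be a real vector, $\beta=E^\top\xi$, and $z$ a complex vector. Expanding the square gives
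$$\bigl|\bigl(\xi+E(\operatorname{Re}z-\beta),\ E'\operatorname{Im}z\bigr)\bigr|^2=|\xi|^2-|\beta|^2+|z|^2+O(\eta)(|z|^2+|\beta|^2).\tag{6}$$
Apply this to $\xi=u-u'$, using the indices active at either point. With (5), we obtain
$$1-(y_\star^2-1)\alpha^2-C\eta\le\frac{|\Gamma(u)-\Gamma(u')|^2}{|u-u'|^2}\le1+\alpha^2+C\eta.\tag{7}$$
The Gram bound also gives $\|\mathrm D^2\Gamma\|\le C/t_0$.

### D.3 A hard permutation

The next lemma is due to Gennaro and Trevisan [GT00]; we recall its proof. Fix any rule that interprets bit strings as deterministic procedures which may query $g$.

**Lemma D.1.** For large $m$, there is a permutation $g$ such that no procedure with description length and query count at most $2^{m/10}$ inverts $g$ on a $2^{-m/10}$ fraction of inputs.

*Proof.* Let $N=2^m$, and suppose such a procedure inverts $g$. Scan the inverted values in increasing order. Select each remaining value, and delete the answers to the queries made on it. This yields a set $J$ of $j=\lceil N^{0.7}\rceil$ values.

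Then $g$ is determined by the description, the sets $J$ and $g^{-1}(J)$, and its values outside $g^{-1}(J)$. Indeed, simulate the procedure on the elements of $J$ in order. A query whose answer is not yet known must be the preimage sought; if there is none, the output is that preimage.

The fraction of such permutations is at most $2^{N^{0.1}+1}\binom Nj/j!<1$. ∎

A network of size $S$ is $2^{\operatorname{poly}(S,d)}$-Lipschitz in its weights and inputs on the bounded sets used below. Rounding these numbers to polynomially many bits changes the output negligibly. Each of our chart gates requires at most $d$ queries to $g$. We therefore have the following principle.

> **(P)** Let $m\ge C\log d$, and let $g$ be as in Lemma D.1. Suppose that $\operatorname{poly}(d)$ approximate evaluations of a network, with $\operatorname{poly}(d)$ further fixed bits, recover $a$ from $g(a)$ for a $2^{-m/10}$ fraction of the $a$. Then the network has size at least $2^{cm}$.

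### D.4 The uniform law

*Proof of Theorem 4.1(b).* *Step 1: the chart.* Take $\rho=\omega/4$, $\eta=c\omega^3$, $d_1=\lfloor c\omega^3d\rfloor$ and $d_2=d-d_1$. Since $k\asymp\omega^{-2}e^{\pi y_\star/\omega}$, a code with the stated $m$ exists in $\mathbb R^{d_1}$. In particular $k\le d$, $t_0\ge d^{-1/2}$ and $\omega\ge d^{-1/3}$. By (7), some multiple $\lambda\Gamma$ has squared difference quotients in $[1,L^2-\omega^3]$.

The balls $K_a=\{u:|u-\rho e_a|\le t_0/2\}$ are disjoint. On $K_a$, only $a$ is active and $t_a\ge\rho/2$. Hence
$$\Gamma(te_a+u_\perp)=(u_\perp,\,te_{g(a)})\quad\text{on }K_a.\tag{8}$$

Let $\chi:\mathbb R^{d_1}\to[0,\omega]$ be a sum of identical smooth radial bumps centered at the points $\rho e_a$. Each equals $\omega$ within distance $t_0/8$ of its center and vanishes beyond $t_0/4$. Let $W(v)=(\cos v_j,\sin v_j)_{j\le d_2}$ and $\zeta=d^{-3}$, and define
$$G(u,v)=\bigl(\lambda\Gamma(u),\ v,\ \zeta\chi(u)W(v/\zeta)\bigr).\tag{9}$$
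Since $W$ is orthogonal to its derivatives, the induced metric is
$$\lambda^2|\mathrm D\Gamma\,du|^2+\zeta^2d_2\langle\nabla\chi,du\rangle^2+(1+\chi^2)|dv|^2.$$
The middle term is at most $\omega^3|du|^2$, which gives the upper bound in (1). The lower bound comes from $(\lambda\Gamma(u),v)$. Assumptions 1 and 2 thus hold with $\Lambda\le d^C$ and $D\le3d$.

*Step 2: the volume concentrates.* Under the uniform law on $G(B)$, the coordinate $u$ has density proportional to
$$J(u)\bigl[(1+\chi(u)^2)(1-|u|^2)\bigr]^{d_2/2},\qquad1\le J\le L^{d_1}.$$
Where $\chi=\omega$ we have $|u|\le\omega/2$, so this weight is at least $e^{\omega^2d/8}$. Since $\log(1/t_0)\le C/\omega$,
$$\mathbb P(\chi(u)=0)\le(8L/t_0)^{d_1}e^{-\omega^2d/8}\le e^{-\omega^2d/16}.\tag{10}$$
Given $\chi(u)>0$, the index $a$ with $u\in K_a$ is uniform. The triple $(t,|u_\perp|,v)$ is independent of $a$. Given all of these, the direction of $u_\perp$ is uniform in $e_a^\perp$.

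*Step 3: the score reveals $a$.* Let a subscript $1$ denote the first $d_1$ ambient coordinates, and put $N=(Y-\Pi_{\mathcal M}(Y))/\sigma$. Suppose $\chi(u)>0$ and $|Z|\le d$. The projection then has its $u$-coordinate in $K_a$, because its latent coordinates are within $2\sigma|Z|$ of $(u,v)$. By (8), $\langle N_1,e_a\rangle=\langle Z_1,e_a\rangle$.

For each unit $h\perp e_a$, the tangent vector $\partial_hG$ at the projection has first block $\lambda h$. Its other blocks have total norm at most $Cd^{-2}$. Since $N$ is normal and $|N|\le|Z|$,
$$N_1=\langle Z_1,e_a\rangle e_a+O(1/d).$$
Now let $\operatorname{err}_\sigma(f)\le10^{-6}$. We have $\mathbb P(|\langle Z_1,e_a\rangle|\ge1)>0.31$. By Lemma C.1 and Markov's inequality, with probability at least $1/4$,
$$|f(Y)_1-\beta e_a|\le\tfrac14\quad\text{for some }|\beta|\ge1.$$
On this event, $a$ is the unique maximizer of $|\langle f(Y)_1,e_{a'}\rangle|$ over $a'$, with a constant margin.

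*Step 4: simulating $Y$ from $g(a)$.* By (8) and (9), only the direction of $u_\perp$ requires knowledge of $a$. A random great circle meets $e_a^\perp$ in a uniformly distributed antipodal pair. Among $\lceil100/\sigma\rceil$ equally spaced points on that circle, one is therefore within $\sigma/10$ of a correctly distributed direction. Using that point changes the law of $Y$ by at most $1/20$ in total variation.

Guessing the point uniformly recovers $a$ with probability at least $\sigma/1000\ge2^{-m/10}$. Fix the randomness by averaging, round it, and apply (P). ∎

*Proof of Theorem 3.1(b).* Use the same chart, and take $\sigma=d^{-C}$ in the range of Theorem 4.1(b). The proof of Theorem 4.1(a) turns a projection network of accuracy $\sigma^2$ into a network with $\operatorname{err}_\sigma\le10^{-6}$, at polynomial extra cost. ∎

### D.5 Larger noise

*Proof of Theorem 4.2.* Choose unit vectors $e_a\in\mathbb R^{Cm'}$, $a\in\{0,1\}^{m'}$, at mutual distances at least $1$. Put $d_1=2Cm'$ and
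$$z_a=\bigl(e_{g(a)}/d,\ \sigma e_a/10\bigr)\in\mathbb R^{d_1}.$$
Use (9) with the identity in place of $\lambda\Gamma$ and with $\zeta=d^{-6}$. Center the bumps at the $z_a$, with inner radius $\sigma/2000$ and outer radius $\sigma/1000$. Evaluating $G$ takes at most one query to $g$. As in (10),
$$\mathbb P(\chi(u)=0)\le(Cd^3)^{d_1}e^{-\omega^2d/8}\le d^{-10}.$$

Rounding the first block of $Y$ identifies $g(a)$, and hence $a$, except with probability $O(d^{-10})$. So the posterior mean estimates the second block of $X$ with root mean square error at most $\sigma/500$. If $\operatorname{err}_\sigma(f)\le10^{-6}$, the second block of $Y+\sigma f(Y)$ is therefore within $\sigma/50$ of $\sigma e_a/10$ with probability at least $0.9$. This identifies $a$.

Given $a$, the law of $(u-z_a,v)$ depends on $z_a$ only through the constraint $|u|^2+|v|^2\le1$. Replacing this constraint by $|v|\le1$ costs $O(1/d)$ in total variation, since $|u|\le2/d$. Deleting the shift $\sigma e_a/10$ from $Y$ costs at most $1/20$. After these changes, $Y$ is $(e_{g(a)}/d,0)$ plus a vector independent of $a$. We can thus invert $g$ with probability at least $0.8$, and (P) applies. ∎

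## E The Reach Threshold

We use Federer's criterion [F59, Theorem 4.18]: a closed submanifold has reach at least $\kappa$ if and only if
$$\operatorname{dist}(p'-p,T_p\mathcal M)\le|p'-p|^2/(2\kappa)\quad\text{for all }p,p'\in\mathcal M.\tag{11}$$

*Proof of Theorem 3.3(a).* *Step 1: the anchors.* Take a maximal subset $\{a_1,\dots,a_N\}$ of $\mathcal M$ with mutual distances greater than $\sqrt2(1+\tau/3)$. Then $\langle a_i,a_j\rangle<-2\tau/3$ for $i\ne j$. Expanding $|\sum a_i|^2\ge0$ gives Rankin's bound $N\le1+3/(2\tau)$.

*Step 2: global descent.* Let $p'=\Pi_{\mathcal M}(x)$, $\nu=|x-p'|$, $r=|x-G(u)|$ and $\Phi(u)=r^2/2$. The nearest anchor has $r\le\sqrt2(1+\tau/2)$. On this sublevel set, $p=G(u)$ satisfies $|p'-p|\le\sqrt2(1+2\tau/3)$.

By (11), the normal part of $p'-p$ at $p$ has length at most $(1-\tau/6)|p'-p|$. Hence
$$|\nabla\Phi(u)|\ge\Lambda^{-1}\bigl(\sqrt{\tau/6}\,|p'-p|-\nu\bigr)\ge c\sqrt\tau\,r/\Lambda\qquad\text{if }r\ge C\nu/\sqrt\tau.$$
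The Hessian of $\Phi$ is at most $4\Lambda^2$. Each geodesic gradient step of size $1/(4\Lambda^2)$ therefore multiplies $\Phi$ by at most $1-c\tau\Lambda^{-4}$. This continues until $r\le c_1\Lambda^{-7}$, where $c_1$ can be made small by the choice of the tube.

*Step 3: local convergence.* Now $|\nabla\Phi|\le c_1\Lambda^{-6}$. On the surrounding ball of radius $\Lambda^{-4}/4$, the Hessian is at least $\Lambda^{-2}/2$. Descent thus converges, at rate $1-c\Lambda^{-4}$, to a critical point in this ball. Its residual is normal and shorter than the reach, so its image is $\Pi_{\mathcal M}(x)$. Lemma B.3 supplies the network. ∎

*Proof of Theorem 3.3(b).* *Step 1: the manifold.* Take $\rho=1$ and $\alpha=\eta=c\tau$ in the constructions of Appendices D.1 and D.2. There is a code $(e_a)$ in $\mathbb R^{d+1}$ with $m=\lfloor c_\tau d\rfloor$. The matrices $E_a=e_ae_a^\top$ form a code among symmetric matrices, because their Gram matrices are Schur squares of the original ones.

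Build $\Gamma$ from the $E_a$, and set
$$V(u)=uu^\top,\qquad G=\Gamma\circ V\quad\text{on }\mathbb S^d.$$
By (7), the image of $G$ is an embedded projective space in the ball of radius $1+C\alpha$.

*Step 2: the reach.* Let $u,u'\in\mathbb S^d$. Changing the sign of $u'$ if needed, write $u'=u\cos\vartheta+w\sin\vartheta$, with $w\perp u$ a unit vector and $0\le\vartheta\le\pi/2$. Put $\Delta=u'-u$ and $h=w\sin\vartheta\cos\vartheta$. Then $|h-\Delta|\le|\Delta|^2$, and
$$\xi:=V(u')-V(u)-\mathrm DV(u)h=\sin^2\vartheta\,(ww^\top-uu^\top).$$
In particular, $|\xi|=|V(u')-V(u)|^2/\sqrt2\asymp|\Delta|^2$.

Let $r_a,r_a',h_a,\Delta_a$ be the inner products of $u,u',h,\Delta$ with $e_a$. Put $F(r)=\gamma(r^2)$. The vector $G(u')-G(u)-\mathrm DG(u)h$ has the form in (6), with
$$\beta_a=\Delta_a^2-2r_a(h_a-\Delta_a),$$
$$z_a=\Delta_a^2\int_0^1(1-s)F''(r_a+s\Delta_a)\,ds-F'(r_a)(h_a-\Delta_a).$$
Indices inactive at both points have $z_a=\beta_a$ and can be omitted.

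Direct differentiation gives
$$F'(r)=2r\bigl(e^{i\theta(r^2)}+O(\alpha)\bigr),\qquad F''(r)=2e^{i\theta(r^2)}+O(\alpha).$$
These bounds show that $\Lambda\le C$. Let $\bar r_a=\max(|r_a|,|r_a'|)$. For $|r|\le\bar r_a$,
$$|\theta(r^2)-\theta(\bar r_a^2)|\le2\alpha\log(\bar r_a/|r|).$$
This logarithm has bounded mean between $r_a$ and $r_a'$, and $|r_a|\log(\bar r_a/|r_a|)\le1$. Therefore
$$z_a=e^{i\theta(\bar r_a^2)}\beta_a+O(\alpha)\bigl(\Delta_a^2+|h_a-\Delta_a|\bigr).$$
Summing squares gives $\bigl||z|-|\beta|\bigr|\le C\alpha|\Delta|^2$. By (6) and (7),
$$|G(u')-G(u)-\mathrm DG(u)h|\le(1+C\alpha)|\xi|\le(1+C'\alpha)\,|G(u')-G(u)|^2/\sqrt2.$$
After rescaling into the unit ball, (11) gives reach at least $(1-\tau)/\sqrt2$.

*Step 3: the projection reveals $a$.* We suppress the rescaling. The point $x_0=G(e_a)=(0,E_{g(a)})$ is determined by $g(a)$. The tangent space there is
$$T=\{(e_aw^\top+we_a^\top,\,0):w\perp e_a\}.$$
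For a unit symmetric matrix $N$ in the first block, and $\nu=d^{-4}$,
$$\Pi_{\mathcal M}(x_0+\nu N)=x_0+\nu P_TN+O(\nu^2),$$
where $P_T$ is the orthogonal projection onto $T$. The network thus yields $P_TN$ to within $O(d^{-4})$. For any orthonormal basis $(N_j)$ of the symmetric matrices,
$$\sum_jN_j\,(P_TN_j)=\tfrac12\bigl(I+(d-1)E_a\bigr).$$
So $O(d^2)$ evaluations identify $a$, and (P) applies. ∎

## F Efficient Charts

*Proof of Theorem 4.3.* Let $g$ be the assumed one-way map. Index the code by $\{0,1\}^{2m}$, padding each $a$ with zeros. The geometric estimates used only the injectivity of $g$.

An ordinary network of size $S$ is simulated by a Boolean circuit of size $\operatorname{poly}(S,d)$, so one-wayness replaces Lemma D.1. It remains to find a code for which all $a$ with $|\langle u,e_a\rangle|\ge t_0$ can be listed efficiently, given $|u|\le10$. This makes both the charts and the final identification of $a$ efficient.

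*The code.* Let $\mu=ct_0^8$ and let $Q$ be a power of two. Choose unit vectors $(f_y)_{y\in\mathbb F_Q}$ in dimension $C\mu^{-2}\log Q$, with mutual inner products at most $\mu$ in modulus. Identify messages with polynomials $p$ over $\mathbb F_Q$ of degree at most $\mu Q$, and put
$$e_p=Q^{-1/2}\bigl(f_{p(x)}\bigr)_{x\in\mathbb F_Q}.$$
Distinct words have inner product at most $2\mu$ in modulus. Since $2\mu k\le\eta$, Gershgorin's theorem shows that they form a code. Its rate is at least $c\mu^3$ bits per dimension. This gives $m\ge d\,e^{-C/\omega}$ in Appendix D.4, and constant rates in Appendices D.5 and E.

*List decoding.* Write $u=Q^{-1/2}(u_x)_x$, so the mean of $|u_x|^2$ is at most $100$. Call a pair $(x,y)$ *good* if
$$|u_x|\le400/t_0\quad\text{and}\quad|\langle u_x,f_y\rangle|>t_0/4.$$
If one $x$ has $j$ good partners, then $jt_0^2/16\le(1+j\mu)(400/t_0)^2$. Hence there are at most $CQt_0^{-4}$ good pairs.

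Suppose $|\langle u,e_p\rangle|\ge t_0$. The pairs $(x,p(x))$ that are not good contribute at most $t_0/2$ to this inner product. So at least $t_0^2Q/800$ of them are good.

Given $N$ pairs, the algorithm of [GS99] lists in polynomial time all polynomials of degree at most $r$ that pass through more than $\sqrt{rN}$ of them. Here $\sqrt{rN}\le C\sqrt\mu\,Qt_0^{-2}<t_0^2Q/800$ when $c$ is small, so the list contains $p$. ∎
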